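# How strong should a preference be? A sharp threshold for ordinal violations of the incomplete eigenvector method

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferences given by a connected directed acyclic graph can be turned into an incomplete pairwise comparison matrix by assigning the same intensity $\alpha>1$ to every arc. The incomplete eigenvector method, which fills in the missing entries by minimising the dominant eigenvalue, may then rank two items against an arc. We ask whether the choice of $\alpha$ alone can prevent this. With $n$ items, no ordinal violation is possible if $\alpha\ge\sqrt3\cdot2^{n/2-1}$. The bound is sharp up to an additive term $O(n^2)$: for all large $n$, every intensity between $1$ and $\sqrt3\cdot2^{n/2-1}-O(n^2)$ leads to a violation on some graph. If the longest directed path has $h$ vertices, then $\alpha\ge n+(1+n/h)^{h/2}$ suffices, which is asymptotically best possible for each fixed $h\ge4$.

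*Keywords*: directed acyclic graph; eigenvector method; incomplete pairwise comparisons; ordinal violation; preference intensity

***MSC* class**: 15B48, 90B50, 91B08

***JEL* classification number**: C44, D71

## 1 Introduction

The eigenvector method (Saaty, 1977) is the standard way to derive priorities in the Analytic Hierarchy Process. If some comparisons are unknown, they can be chosen to minimise the dominant eigenvalue, and the priorities are read from the completed matrix (Shiraishi et al., 1998; Bozóki et al., 2010). This procedure is called the incomplete eigenvector method.

Sometimes the decision-maker reports only the direction of each known preference, and the analyst represents all of them by one number $\alpha>1$. If the preferences contain no cycle, the weights can be expected to respect them. However, Csató and Rónyai (2016) have found counterexamples for both the incomplete eigenvector and the incomplete logarithmic least squares methods. The remedies suggested since then change the procedure. Faramondi et al. (2020) build the minimisation of ordinal violations into the weighting problem, while Csató (2024) proves that the lexicographically optimal completion of Ágoston and Csató (2024) avoids them for every $\alpha$. Csató and Bozóki (2026, Section 4.1) survey these results.

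We keep the procedure and turn to the parameter: for which values of $\alpha$ does the incomplete eigenvector method respect every connected directed acyclic graph on $n$ items?

The choice of $\alpha$ cannot help the logarithmic least squares method, whose ranking is independent of it (Csató and Rónyai, 2016). The eigenvector ranking does depend on the intensity. This has been studied for complete matrices (Genest et al., 1993; Tran, 2013; Calvo and Mazurek, 2026), and is usually regarded as a weakness. The closest earlier observation is that the violation in the eight-item example of Csató and Rónyai (2016) is present at $\alpha=3$ but absent at $\alpha=4$. We know of no general result on the values of $\alpha$ that exclude violations.

Our answer is given in terms of
$$
\alpha_n=\sqrt3\cdot2^{n/2-1}.
$$
No ordinal violation occurs if $\alpha\ge\alpha_n$ (Theorem 1). There is an absolute constant $K$ such that, for all large $n$, each $1<\alpha\le\alpha_n-Kn^2$ produces a violation on some graph (Theorem 2). The exponential growth is caused by long chains of preferences: if the longest directed path has a fixed number $h\ge4$ of vertices, the intensity beyond which violations cease is asymptotically $(n/h)^{h/2}$ (Theorems 3 and 4).

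Section 2 gives the definitions and the research question. The results are stated and proved in Section 3, and Section 4 concludes.

## 2 Preliminaries

Logarithms are natural. We write $f\asymp g$ if $f/g$ lies between two positive constants.

### 2.1 Pairwise comparison matrices and directed graphs

**Definition 1.** *Pairwise comparison matrix*: A positive $n\times n$ matrix $\mathbf B=[b_{k\ell}]$ is a pairwise comparison matrix if $b_{k\ell}b_{\ell k}=1$ for all $k,\ell$.

Its dominant eigenvalue $\lambda_{\max}(\mathbf B)$ has positive right and left eigenvectors, each unique up to scaling. We use two standard facts on positive matrices. The dominant eigenvalue of a principal submatrix is at most $\lambda_{\max}(\mathbf B)$. If $\mathbf{By}\le\nu\mathbf y$ for a positive vector $\mathbf y$, then $\lambda_{\max}(\mathbf B)\le\nu$.

**Definition 2.** *Connected directed acyclic graph* (CDAG): A directed graph $(N,E)$ is a CDAG if it has no directed cycle and its underlying undirected graph is connected. Its *height* is the largest number of vertices on a directed path.

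Throughout, $N=\{1,\dots,n\}$ with $n\ge2$, and the items are numbered so that $(k,\ell)\in E$ implies $k<\ell$.

**Definition 3.** *CDAG-based incomplete pairwise comparison matrix* (Csató and Rónyai, 2016; Csató, 2024): Given a CDAG and an *intensity* $\alpha>1$, let $a_{kk}=1$ for all $k$, and let $a_{k\ell}=\alpha$, $a_{\ell k}=1/\alpha$ for all $(k,\ell)\in E$. The other entries of $\mathbf A=[a_{k\ell}]$ are missing.

### 2.2 The incomplete eigenvector method

A *completion* of $\mathbf A$ is a pairwise comparison matrix that agrees with its known entries.

**Definition 4.** *Incomplete eigenvector method*: The *$CR$-optimal completion* of $\mathbf A$ is the completion with the smallest dominant eigenvalue. The weight vector is its dominant right eigenvector.

Unless stated otherwise, $\mathbf B$ denotes the $CR$-optimal completion, $\lambda=\lambda_{\max}(\mathbf B)$, and $\mathbf w$ and $\mathbf u$ are its positive right and left eigenvectors. Their scaling does not affect the ranking. Put $z_k=\sqrt{u_kw_k}$.

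**Lemma 1.** *Let $\mathbf A$ be a CDAG-based incomplete pairwise comparison matrix.*

*(a) The dominant eigenvalue of a completion is convex in the logarithms of the missing entries. The $CR$-optimal completion exists and is unique.*

*(b) At any completion $[b_{k\ell}]$ with dominant right and left eigenvectors $\mathbf w$ and $\mathbf u$, the derivative of the dominant eigenvalue with respect to $\log b_{k\ell}$, with reciprocity maintained, is*
$$
\frac{u_kb_{k\ell}w_\ell-u_\ell b_{\ell k}w_k}{\mathbf u^\top\mathbf w}.
$$

*(c) At the $CR$-optimal completion, every missing pair $k,\ell$ satisfies*
$$
u_kb_{k\ell}w_\ell=u_\ell b_{\ell k}w_k\qquad\text{and}\qquad b_{k\ell}w_\ell=w_k\frac{z_\ell}{z_k}.\tag{1}
$$

*Proof.* For (a), see Bozóki et al. (2010); the convexity goes back to Kingman (1961). Part (b) is the usual formula for the derivative of a simple eigenvalue, see Harker (1987). At the optimum, it gives the first equation in (1). The product of the two sides of that equation is $z_k^2z_\ell^2$, so each side equals $z_kz_\ell$. Dividing by $u_k=z_k^2/w_k$ gives the second equation. ∎

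### 2.3 The research question

**Definition 5.** *Ordinal violation*: The weight vector $\mathbf w$ shows an ordinal violation if $w_i\le w_j$ for an arc $(i,j)\in E$. The violation is *strict* if $w_i<w_j$.

We look for the pairs $(n,\alpha)$ such that the incomplete eigenvector method shows no ordinal violation on any CDAG with $n$ vertices.

## 3 The main results

### 3.1 Two auxiliary results

Following an idea of Csató (2024), we compare the optimal completion with an explicit one. Let $\mathbf T_m$ be the pairwise comparison matrix of order $m$ in which every entry above the diagonal is $\alpha$. By the numbering of the items, $\mathbf T=\mathbf T_n=[t_{k\ell}]$ is a completion of $\mathbf A$.

Define
$$
\beta=\alpha-\frac1\alpha,\qquad\kappa=\lambda-1+\frac1\alpha,\qquad Q=1+\frac\beta\kappa .
$$
For a vector $\mathbf y$ and $1\le k\le n+1$, let
$$
S_k(\mathbf y)=\alpha\sum_{\ell\ge k}y_\ell+\frac1\alpha\sum_{\ell<k}y_\ell .
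$$
The following identities are immediate:
$$
S_k(\mathbf y)=S_{k+1}(\mathbf y)+\beta y_k,\qquad S_1(\mathbf y)=\alpha^2S_{n+1}(\mathbf y),\tag{2}
$$
$$
(\mathbf{Ty})_k=S_{k+1}(\mathbf y)+\left(1-\frac1\alpha\right)y_k.\tag{3}
$$

The dominant eigenvalue of $\mathbf T_m$ is known (Koczkodaj and Szwarc, 2014), but the calculation is short.

**Lemma 2.** *The dominant right eigenvector of $\mathbf T_m$ is given by $y_k=\alpha^{-2k/m}$, and*
$$
\lambda_{\max}(\mathbf T_m)=1-\frac1\alpha+\frac{\beta}{\alpha^{2/m}-1}.
$$
*Consequently, $Q^n\ge\alpha^2$. If $\mathbf T_{n-1}$ is a principal submatrix of $\mathbf A$, then also $Q^{n-1}\le\alpha^2$.*

*Proof.* In dimension $m$, summing two geometric series gives $S_{k+1}(\mathbf y)=\beta y_k/(\alpha^{2/m}-1)$, so (3) yields the first claim. The other two are rearrangements of $\lambda\le\lambda_{\max}(\mathbf T_n)$ and $\lambda\ge\lambda_{\max}(\mathbf T_{n-1})$, respectively. ∎

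The next lemma replaces the unknown entries of $\mathbf B$ with those of $\mathbf T$, while retaining information on $\mathbf w$. Let
$$
P_{k\ell}=\frac{b_{k\ell}w_\ell}{\lambda w_k},
$$
so that $\sum_\ell P_{k\ell}=1$. For a positive vector $\mathbf y$, define
$$
H_k(\mathbf y)=\sum_{\ell=1}^nP_{k\ell}\log\frac{t_{k\ell}\,y_\ell}{\lambda y_kP_{k\ell}}.
$$
Expressions of this type come from the variational description of the dominant eigenvalue (Donsker and Varadhan, 1975; Friedland, 1981). Here they are combined with the symmetry in (1).

**Lemma 3.** *For every positive vector $\mathbf y$,*
$$
\sum_{k=1}^nu_kw_kH_k(\mathbf y)=0.
$$
*Furthermore, $(\mathbf{Ty})_k\le\lambda y_k$ implies $H_k(\mathbf y)\le0$.*

*Proof.* Put $f_{k\ell}=u_kw_kP_{k\ell}=u_kb_{k\ell}w_\ell/\lambda$. The sum in question equals
$$
\sum_{k,\ell}f_{k\ell}\log\frac{t_{k\ell}}{b_{k\ell}}+\sum_{k,\ell}f_{k\ell}\left(\log\frac{y_\ell}{w_\ell}-\log\frac{y_k}{w_k}\right).
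$$
In the first sum, the known entries contribute zero. The two terms belonging to a missing pair cancel, because the logarithm changes sign and $f_{k\ell}=f_{\ell k}$ by (1). The second sum vanishes since both the $k$th row sum and the $k$th column sum of $[f_{k\ell}]$ equal $u_kw_k$.

Finally, Jensen's inequality gives $H_k(\mathbf y)\le\log\big((\mathbf{Ty})_k/(\lambda y_k)\big)$. ∎

### 3.2 Strong preferences exclude ordinal violations

The value $\alpha_n^2=3\cdot2^{n-2}$ has an informal explanation. By (2), $\alpha^2$ is the product of the $n$ ratios $S_k(\mathbf w)/S_{k+1}(\mathbf w)$. A violation forces $\lambda>\alpha$. If the filled-in entries are ignored, each ratio is then at most about 2, and the two items in the wrong order contribute at most about 3 together, instead of 4. In the proof, Lemma 3 takes care of the filled-in entries.

**Theorem 1.** *Let $\mathbf A$ be a CDAG-based incomplete pairwise comparison matrix of order $n$. If $\alpha\ge\alpha_n=\sqrt3\cdot2^{n/2-1}$, then the incomplete eigenvector method shows no ordinal violation.*

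*Proof.* If $n\le3$, then either the underlying graph is a tree or $\mathbf A=\mathbf T_3$. In the first case, the optimal completion is consistent, so $w_i=\alpha w_j$ on every arc $(i,j)$. The second case is covered by Lemma 2.

Let $n\ge4$, and suppose that $w_i\le w_j$ for an arc $(i,j)$. We construct a positive vector $\mathbf y$ with $H_k(\mathbf y)\le0$ for all $k\ne i$ and $H_i(\mathbf y)<0$. This contradicts Lemma 3.

*Step 1: the range of the parameters.* Let
$$
g=\lambda P_{ij}=\frac{\alpha w_j}{w_i}\ge\alpha,\qquad r=\lambda\sum_{\ell\ne i,j}P_{i\ell}>0.
$$
Since $\lambda P_{ii}=1$, we have $\lambda-1=g+r$. Hence $\lambda-1=(1+\delta)\alpha$ for some $\delta>0$, and $r\le\delta\alpha$. Put
$$
x=\frac{\delta}{2+\delta},\qquad\eta=x+(1-x)\alpha^{-2}.
$$
Then
$$
Q=\frac{2+\delta}{1+\delta+\alpha^{-2}}=\frac2{1+\eta}<2.
$$
Lemma 2 gives $3\cdot2^{n-2}\le\alpha^2\le Q^n$. Therefore,
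$$
12\le\alpha^2<2^n,\qquad(1+\eta)^n\le\frac43,\qquad0<x\le\eta\le\frac1{12}.\tag{4}
$$
Let $\sigma=(1+\eta)^{n-2}$ and $\theta=\sigma^2$. Since $1<\sigma<4/3$, we have $2+\theta\le3\sigma$.

*Step 2: the vector $\mathbf y$.* Start from $\tilde S_{n+1}=1$ and define, for $k=n,n-1,\dots,1$,
$$
y_k=\begin{cases}\tilde S_{k+1}/\kappa&\text{if }k\ne i,\\ \theta y_{i+1}&\text{if }k=i,\end{cases}\qquad\tilde S_k=\tilde S_{k+1}+\beta y_k.
$$
This is well defined because $i<j\le n$. We have $\tilde S_k=Q\tilde S_{k+1}$ for $k\ne i$, and
$$
\tilde S_i=\big(1+(1+\theta)(Q-1)\big)\tilde S_{i+2}\le(2+\theta)\tilde S_{i+2}\le3\sigma\tilde S_{i+2}.
$$
Thus $\tilde S_1\le3\sigma Q^{n-2}=3\cdot2^{n-2}\le\alpha^2$.

By (2), the difference $c=S_k(\mathbf y)-\tilde S_k$ does not depend on $k$, and $\tilde S_1+c=\alpha^2(1+c)$. Hence $c=(\tilde S_1-\alpha^2)/(\alpha^2-1)\le0$, that is, $S_k(\mathbf y)\le\tilde S_k$ for all $k$. For $k\ne i$, (3) now gives
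$$
(\mathbf{Ty})_k\le\kappa y_k+\left(1-\frac1\alpha\right)y_k=\lambda y_k,
$$
so $H_k(\mathbf y)\le0$.

*Step 3: row $i$.* We split $\lambda H_i(\mathbf y)$ into three parts.

- The term $\ell=i$ is zero.
- The numbers $y_{i+1},\dots,y_n$ decrease, so $y_j\le y_{i+1}=y_i/\theta$. As $g\ge\alpha$, the term $\ell=j$ satisfies $g\log\big(\alpha y_j/(gy_i)\big)\le-\alpha\log\theta$.
- By Jensen's inequality, the other terms sum to at most $r\log\big(R/(ry_i)\big)$, where
$$
R=\sum_{\ell\ne i,j}t_{i\ell}y_\ell\le S_{i+1}(\mathbf y)\le\tilde S_{i+1}=Q\kappa y_{i+1}=(2+\delta)\alpha y_{i+1}.
$$

Consequently, $\lambda H_i(\mathbf y)\le r\log(X/r)-\alpha\log\theta$, where $X=(2+\delta)\alpha/\theta$. The function $r\mapsto r\log(X/r)$ increases on $(0,X/e]$, and $\delta\alpha/X=x\theta\le4/27<1/e$. We may therefore replace $r$ by its upper bound $\delta\alpha$:
$$
\frac\lambda\alpha H_i(\mathbf y)\le\delta\log\frac1x-(1+\delta)\log\theta .
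$$
Since $\delta(1-x)=2x$ and $(1+\delta)(1-x)=1+x$, this is equivalent to
$$
\frac{(1-x)\lambda}{2\alpha}H_i(\mathbf y)\le x\log\frac1x-(n-2)(1+x)\log(1+\eta).\tag{5}
$$

The inequality $\log t\le t-1$ and (4) imply
$$
x\log\frac1x=x\log\alpha^2+x\log\frac{\alpha^{-2}}x\le x(n\log2-1)+\alpha^{-2}.
$$
Using $1+\eta\le(1+x)(1+\alpha^{-2})$ and $\alpha^2\ge12$, we also get
$$
(1+x)\log(1+\eta)\ge\frac{(1+x)\eta}{1+\eta}\ge\frac{12}{13}\eta .
$$
Hence the right-hand side of (5) is at most
$$
x\left[n\log2-1-\frac{12}{13}(n-2)\right]+\alpha^{-2}\left[1-\frac{12}{13}(n-2)(1-x)\right].
$$
The first bracket is below $-0.07$ for $n=4$ and decreases in $n$. The second is at most $1-22/13<0$. Thus $H_i(\mathbf y)<0$, as required. ∎

### 3.3 The threshold is sharp

The counterexamples come from a single family.

**Definition 6.** *The graph $G(n,s)$*: For $2\le s\le n-2$, the arcs of $G(n,s)$ are all pairs $(k,\ell)$ with $k<\ell$, except for the pairs $(s,\ell)$ with $\ell\ge s+2$.

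This is a CDAG in which item $s$ is preferred directly only to item $s+1$. Deleting item $s$ from the associated matrix leaves $\mathbf T_{n-1}$. The graph contains the path $1\to2\to\dots\to n$, so only one ranking is free of ordinal violations.

For moderate intensities, three missing comparisons suffice.

**Lemma 4.** *Let $n\ge100$, $1<\alpha\le2^{n/100}$, and $s=n-4$. The incomplete eigenvector method gives $w_s<w_{s+1}$ on $G(n,s)$.*

*Proof.* Let $L=\{s,\dots,n\}$ and $\varepsilon=\alpha^{2/(n-1)}-1$. Then $0<\varepsilon\le2^{2/99}-1<1/50$, and
$$
\alpha^{1/4}=(1+\varepsilon)^{(n-1)/8}\ge1+12\varepsilon>\frac1{1-5\varepsilon}.\tag{6}
$$

First, take any completion whose three variable entries $b_{s\ell}$, $\ell\ge s+2$, lie in $[\alpha^{-1/4},\alpha^{1/4}]$. For the moment, let $\lambda$, $\mathbf w$, $\mathbf u$ refer to this completion. By Lemma 2, $\lambda\ge\lambda_{\max}(\mathbf T_{n-1})>\beta/\varepsilon$.

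Any two rows indexed by $L$ agree outside the five columns of $L$, and all entries lie in $[1/\alpha,\alpha]$. Therefore, $\lambda|w_k-w_\ell|\le5\beta\max_Lw$ for all $k,\ell\in L$. The same argument applies to the columns and $\mathbf u$, so
$$
\min_Lw\ge(1-5\varepsilon)\max_Lw,\qquad\min_Lu\ge(1-5\varepsilon)\max_Lu.\tag{7}
$$

By Lemma 1(b), the derivative of the dominant eigenvalue with respect to $\log b_{s\ell}$ has the sign of $b_{s\ell}^2-u_\ell w_s/(u_sw_\ell)$. According to (6) and (7), the last fraction lies strictly between $\alpha^{-1/2}$ and $\alpha^{1/2}$. Hence the derivative is positive if $b_{s\ell}=\alpha^{1/4}$ and negative if $b_{s\ell}=\alpha^{-1/4}$. The minimum over the box $[\alpha^{-1/4},\alpha^{1/4}]^3$ is therefore attained in its interior. By Lemma 1(a), this point is the $CR$-optimal completion.

For this completion, $\alpha-b_{s\ell}\ge\alpha-\alpha^{1/4}\ge\frac34(\alpha-1)$. Subtracting row $s$ from row $s+1$, and using (7) with $1-5\varepsilon>9/10$, we obtain
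$$
\begin{aligned}
\lambda(w_{s+1}-w_s)&=\sum_{\ell=s+2}^n(\alpha-b_{s\ell})w_\ell-(\alpha-1)w_{s+1}-\left(1-\frac1\alpha\right)w_s\\
&\ge(\alpha-1)\left(\frac94\cdot\frac9{10}-2\right)\max_Lw>0.
\end{aligned}
$$
∎

**Theorem 2.** *There are absolute constants $K$ and $n_0$ with the following property. If $n\ge n_0$ and $1<\alpha\le\alpha_n-Kn^2$, then the incomplete eigenvector method shows a strict ordinal violation on $G(n,n-4)$ or on $G(n,\lfloor n/2\rfloor)$.*

*Proof.* By Lemma 4, we may assume that $2^{n/100}\le\alpha\le\alpha_n$. Consider $G(n,s)$ with $s=\lfloor n/2\rfloor$ and $n$ large. All implied constants below are absolute, and $n^2/\alpha\to0$ uniformly in this range.

Lemma 2 gives $Q^{n-1}\le\alpha^2\le Q^n$. Since $\kappa=\beta/(Q-1)$, it follows that
$$
2^{1/50}\le Q\le4,\qquad Q^s\asymp\alpha,\qquad\lambda\asymp\kappa\asymp\alpha.\tag{8}
$$

*Step 1: the size of the eigenvectors.* Let $\mathbf w'$ be obtained from $\mathbf w$ by setting coordinate $s$ to zero, and scale $\mathbf w$ so that $S_1(\mathbf w')=1$. For $k\ne s$, row $k$ of $\mathbf B$ agrees with row $k$ of $\mathbf T$ outside column $s$. Thus $\lambda w_k\ge(\mathbf{Tw}')_k$, and (2) and (3) imply
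$$
\kappa w_k\ge S_{k+1}(\mathbf w'),\qquad S_k(\mathbf w')\ge QS_{k+1}(\mathbf w')\qquad(k\ne s).
$$
In addition, $S_s(\mathbf w')=S_{s+1}(\mathbf w')$ and $S_{n+1}(\mathbf w')=\alpha^{-2}\ge Q^{-n}$. Iterating from the two ends yields $Q^{-k}\le S_k(\mathbf w')\le Q^{2-k}$ for all $k$.

Since $S_{k+1}(\mathbf w')/\kappa\le w_k\le S_k(\mathbf w')/\alpha$, we get $w_k\asymp Q^{-k}/\alpha$ for $k\ne s$. The same argument applies to $\mathbf B^\top$ with the order of the items reversed. After rescaling both eigenvectors,
$$
w_k\asymp Q^{-k},\qquad u_k\asymp Q^k\qquad(k\ne s).\tag{9}
$$
The arcs $(s,s+1)$ and $(s-1,s)$ give $\lambda w_s\ge\alpha w_{s+1}$ and $\lambda u_s\ge\alpha u_{s-1}$. By (8) and (9), $z_s$ is bounded away from zero, and $z_\ell/z_s=O(1)$ for all $\ell\ne s$.

*Step 2: row $s$.* By (1), the eigenvalue equation of item $s$ reads
$$
\left(\lambda-1-\sum_{\ell\ge s+2}\frac{z_\ell}{z_s}\right)w_s=\alpha w_{s+1}+\frac1\alpha\sum_{k<s}w_k.
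$$
From (8) and (9), $\sum_{k<s}w_k=O(1)$ and $w_{s+1}\asymp1/\alpha$. Hence
$$
\big(\lambda-O(n)\big)w_s=\big(\alpha+O(1)\big)w_{s+1}.\tag{10}
$$
In particular, $w_s=O(1/\alpha)$.

*Step 3: the consequence of $w_s\ge w_{s+1}$.* Suppose that $w_s\ge w_{s+1}$. Then (10) gives $\lambda\le\alpha+O(n)$, so $\beta/\kappa\ge1-O(n/\alpha)$.

Write $S_k=S_k(\mathbf w)$. For $k\ne s$, row $k$ of $\mathbf B$ can differ from row $k$ of $\mathbf T$ only in column $s$, and only if $t_{ks}=1/\alpha$. Thus (3) implies $\kappa w_k\ge S_{k+1}-w_s/\alpha$. As $S_{k+1}\ge w_1/\alpha$ and $w_s/w_1=O(1/\alpha)$, we obtain
$$
\frac{\beta w_k}{S_{k+1}}\ge1-O(n/\alpha)\qquad(k\ne s).
$$
By (2), it follows that $S_k/S_{k+1}\ge2-O(n/\alpha)$ for $k\ne s,s+1$, while
$$
\frac{S_s}{S_{s+2}}=1+\frac{\beta(w_s+w_{s+1})}{S_{s+2}}\ge1+\frac{2\beta w_{s+1}}{S_{s+2}}\ge3-O(n/\alpha).
$$
Multiplying these $n-1$ inequalities gives
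$$
\alpha^2=\frac{S_1}{S_{n+1}}\ge3\cdot2^{n-2}\big(1-O(n^2/\alpha)\big).
$$
Therefore, $\alpha_n\le\alpha\big(1+O(n^2/\alpha)\big)=\alpha+O(n^2)$. If $K$ exceeds the last implied constant, this contradicts $\alpha\le\alpha_n-Kn^2$. Hence $w_s<w_{s+1}$. ∎

The two theorems can also be read with the intensity fixed.

**Corollary 1.** *For every $\alpha>1$, the incomplete eigenvector method shows an ordinal violation on some CDAG. Any such graph has more than $\log_2(4\alpha^2/3)$ vertices. For all sufficiently large $\alpha$, the least possible number of vertices is one of the two smallest integers above this value.*

*Proof.* The first claim follows from Theorem 2. The second follows from Theorem 1, since $\alpha<\alpha_n$ is equivalent to $n>\log_2(4\alpha^2/3)$. Let $n$ be the smallest such integer. If $\alpha$ is large, then so is $n$, and $\alpha_{n+1}-K(n+1)^2>\alpha_n>\alpha$. Thus Theorem 2 applies with $n+1$ items. ∎

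**Example 1.** The thresholds of Theorem 1, rounded up, are as follows.

| $n$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| $\alpha_n$ | 3.47 | 4.90 | 6.93 | 9.80 | 13.86 | 19.60 | 27.72 |

Hence the values 7, 8 and 9 of Saaty's scale are safe for up to six items. For such small $n$, the thresholds are only claimed to be sufficient. In the other direction, $2^{3.17}>9$, so Lemma 4 shows that the single graph $G(317,313)$ leads to a strict violation for every $1<\alpha\le9$.

### 3.4 Graphs of bounded height

The graphs $G(n,s)$ have height $n$. If the height is bounded, an intensity polynomial in $n$ is enough.

For an ordered partition $V_1,\dots,V_h$ of the items, define the pairwise comparison matrix $\mathbf D=[d_{k\ell}]$ as follows. If $k\in V_p$ and $\ell\in V_q$, then $d_{k\ell}$ equals $\alpha$, $1$ or $1/\alpha$ according to whether $p<q$, $p=q$ or $p>q$. If every arc leads from a class to a later class, then $\mathbf D$ is a completion of $\mathbf A$.

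**Theorem 3.** *Let $\mathbf A$ be based on a CDAG with $n$ vertices and height $h$. If*
$$
\alpha\ge n+\left(1+\frac nh\right)^{h/2},
$$
*then the incomplete eigenvector method shows no ordinal violation.*

*Proof.* Put item $k$ into $V_p$ if the longest directed path ending at $k$ has $p$ vertices, and let $n_p=|V_p|$. Then $\mathbf D$ is a completion, so $\lambda\le\nu:=\lambda_{\max}(\mathbf D)$. Every arc $(i,j)$ satisfies $\lambda w_i>\alpha w_j$. It is therefore enough to prove that $\nu\le\alpha$.

Suppose that $\nu>\alpha$. Let $Y_p$ be the sum over $V_p$ of the positive right eigenvector of $\mathbf D$, and put
$$
R_p=\alpha\sum_{q\ge p}Y_q+\frac1\alpha\sum_{q<p}Y_q.
$$
Summing the eigenvalue equations over $V_p$ gives $\nu Y_p=n_p\big(R_{p+1}+(1-1/\alpha)Y_p\big)$. Hence $(\alpha-n_p)Y_p\le n_pR_{p+1}$. As $\alpha>n$,
$$
\frac{R_p}{R_{p+1}}=1+\frac{\beta Y_p}{R_{p+1}}\le1+\frac{\alpha n_p}{\alpha-n_p}\le\frac{1+n_p}{1-n_p/\alpha}.
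$$
Multiply these inequalities over $p$. The inequality of arithmetic and geometric means, together with $\prod_p(1-n_p/\alpha)\ge1-n/\alpha$, yields
$$
\alpha^2=\frac{R_1}{R_{h+1}}\le\frac{(1+n/h)^h}{1-n/\alpha}.
$$
Thus $(\alpha-n)^2<\alpha(\alpha-n)\le(1+n/h)^h$, contrary to the assumption on $\alpha$. ∎

For fixed $h\ge4$, the bound in Theorem 3 equals $(1+o(1))(n/h)^{h/2}$, and its leading constant cannot be reduced. The construction below, like the counterexamples of Csató and Rónyai (2016), consists of layers with shortcuts to the last layer.

**Theorem 4.** *Fix an integer $h\ge4$ and $0<\gamma<1$, and let $\alpha=\gamma(n/h)^{h/2}$. For all sufficiently large $n$, there is a CDAG with $n$ vertices and height $h$ on which the incomplete eigenvector method shows a strict ordinal violation.*

*Proof.* Let $m=\lfloor n/h\rfloor$, and split the items into classes $V_1,\dots,V_h$ of size $m$ or $m+1$. Choose $s\in V_2$ and $j\in V_3$. Include all arcs from $V_p$ to $V_q$ for $p<q$, except that the only arc leaving $s$ is $(s,j)$. This is a CDAG of height $h$. The implied constants below may depend on $h$ and $\gamma$; in particular, $\alpha\asymp m^{h/2}$.

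Let $W_p$ and $U_p$ be the sums of $\mathbf w$ and $\mathbf u$ over $V_p\setminus\{s\}$. The known entries give
$$
\lambda W_p\ge(m-1)\alpha W_{p+1}\quad(p<h),\qquad\lambda W_h\ge\frac{m-1}\alpha W_1.\tag{11}
$$
Multiplying these inequalities yields
$$
\lambda\ge(m-1)\alpha^{1-2/h}=\big(\gamma^{-2/h}-o(1)\big)\alpha.\tag{12}
$$
For an upper bound, put $y_k=\alpha^{-2p/h}$ for $k\in V_p$. Then $d_{k\ell}y_\ell/y_k\le\alpha^{1-2/h}$ for all $k,\ell$, so $\lambda\le\lambda_{\max}(\mathbf D)\le n\alpha^{1-2/h}$. Hence $\lambda\asymp\alpha$.

Now (11) shows that each of the numbers $mW_1,m^2W_2,\dots,m^hW_h$ is at least a constant multiple of the next one in cyclic order. They are therefore all comparable. The same reasoning applies to $\mathbf u$ with the classes reversed. After rescaling,
$$
W_p\asymp m^{-p},\qquad U_p\asymp m^p.
$$

We have $\lambda w_j\ge\alpha W_4$, $\lambda w_s\ge\alpha w_j$ and $\lambda u_s\ge\alpha U_1$. Thus $1/w_j=O(m^4)$ and $1/z_s=O(m^{3/2})$. By the Cauchy–Schwarz inequality,
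$$
\sum_{\ell\ne s}z_\ell\le\sum_{p=1}^h\sqrt{U_pW_p}=O(1).
$$
According to (1), the missing entries contribute $O(m^{3/2})w_s$ to row $s$ of the eigenvalue equation. Therefore,
$$
\big(\lambda-O(m^{3/2})\big)w_s=\alpha w_j+\frac{W_1}\alpha=\big(\alpha+O(m^3/\alpha)\big)w_j.
$$
Both error terms are $o(\alpha)$ because $h\ge4$. By (12), $w_s/w_j\le\gamma^{2/h}+o(1)$, which is less than one for large $n$. ∎

## 4 Conclusions

We have examined when the incomplete eigenvector method respects acyclic preferences that are represented by a common intensity. There are three findings:

1. Any intensity of at least $\sqrt3\cdot2^{n/2-1}$ excludes ordinal violations among $n$ items.
2. For large $n$, every smaller intensity fails on some graph, except possibly in a window of length $O(n^2)$ below the threshold.
3. For a fixed height $h\ge4$, the intensity beyond which violations cease is $(1+o(1))(n/h)^{h/2}$.

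Thus the guarantee that Csató (2024) proves for the lexicographically optimal completion is also available for the $CR$-optimal completion, provided that the analyst can choose a high enough intensity. No fixed intensity works for all problem sizes. Where the scale is bounded and the problem is large, this strengthens the case for the lexicographic approach.

Several questions remain open. The exact set of safe intensities is unknown for small $n$ and inside the window left by Theorems 1 and 2. Theorem 4 does not cover graphs of height three. It would also be worth deciding whether a threshold exists when the $CR$-optimal completion is combined with the row geometric mean.

## References

Ágoston, K. Cs. and Csató, L. (2024). A lexicographically optimal completion for pairwise comparison matrices with missing entries. *European Journal of Operational Research*, 314(3):1078–1086.

Bozóki, S., Fülöp, J., and Rónyai, L. (2010). On optimal completion of incomplete pairwise comparison matrices. *Mathematical and Computer Modelling*, 52(1–2):318–333.

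Calvo, L. Á. and Mazurek, J. (2026). Ranking stability under uniform preference intensification in pairwise comparison matrices. *Operations Research Perspectives*, 17:100406.

Csató, L. (2024). How to choose a completion method for pairwise comparison matrices with missing entries: An axiomatic result. *International Journal of Approximate Reasoning*, 164:109063. arXiv:2304.14111.

Csató, L. and Bozóki, S. (2026). Incomplete pairwise comparison matrices and their applications. arXiv:2603.26552.

Csató, L. and Rónyai, L. (2016). Incomplete pairwise comparison matrices and weighting methods. *Fundamenta Informaticae*, 144(3–4):309–320.

Donsker, M. D. and Varadhan, S. R. S. (1975). On a variational formula for the principal eigenvalue for operators with maximum principle. *Proceedings of the National Academy of Sciences*, 72(3):780–783.

Faramondi, L., Oliva, G., and Bozóki, S. (2020). Incomplete analytic hierarchy process with minimum weighted ordinal violations. *International Journal of General Systems*, 49(6):574–601.

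Friedland, S. (1981). Convex spectral functions. *Linear and Multilinear Algebra*, 9(4):299–316.

Genest, C., Lapointe, F., and Drury, S. W. (1993). On a proposal of Jensen for the analysis of ordinal pairwise preferences using Saaty's eigenvector scaling method. *Journal of Mathematical Psychology*, 37(4):575–610.

Harker, P. T. (1987). Derivatives of the Perron root of a positive reciprocal matrix: With application to the analytic hierarchy process. *Applied Mathematics and Computation*, 22(2–3):217–232.

Kingman, J. F. C. (1961). A convexity property of positive matrices. *The Quarterly Journal of Mathematics*, 12(1):283–284.

Koczkodaj, W. W. and Szwarc, R. (2014). On axiomatization of inconsistency indicators for pairwise comparisons. *Fundamenta Informaticae*, 132(4):485–500.

Saaty, T. L. (1977). A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology*, 15(3):234–281.

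Shiraishi, S., Obata, T., and Daigo, M. (1998). Properties of a positive reciprocal matrix and their application to AHP. *Journal of the Operations Research Society of Japan*, 41(3):404–414.

Tran, N. M. (2013). Pairwise ranking: Choice of method can produce arbitrarily different rank order. *Linear Algebra and its Applications*, 438(3):1012–1024.
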